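# RECOVERY OF DIRECTIONAL PARETO MINIMA FROM PERTURBED DATA: A CLASSIFICATION OF ORDERS AND DIRECTIONS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a finite dimensional space. For every pointed convex ordering cone, closed or not, and every closed set of directions, we determine whether the closure of the set of directional Pareto minima of a compact set can be obtained from perturbations of that set by successive limits. This is possible exactly when the cone of improving directions is convex and satisfies a recursive boundary condition. The solution map is then of Baire class at most $\dim X$, and the geometry of the cone gives its class up to one unit. Otherwise the map is not Borel. For compact convex sets and a closed ordering cone, the criterion is that the cone of improving directions contains the boundary of its convex hull. For set-valued problems with compact data, a closed solid ordering cone and at least two variables, weak directional minima can be recovered only if all directions are allowed, whereas the Fritz John critical set is of Baire class at most two for every closed set of directions.

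**Keywords:** directional minimality · stability · Painlevé-Kuratowski convergence · Baire classes · critical points

**Mathematics Subject Classification (2020):** 90C29 · 90C31 · 49J53 · 54H05

## 1 Introduction

Directional Pareto minimality, introduced in [2], compares a point only with the feasible points that can be reached from it along a prescribed closed set $L$ of directions. Chelmuş and Durea [1] studied its behavior under perturbations. They enlarge the set of directions or allow a tolerance in the perturbed problems, pass to the limit in the perturbation, and then let the tolerance vanish. This gives inclusions between sets of minima. They also propose criticality of the limit point as a substitute for its minimality.

We ask whether a device of this kind can give back exactly the directional minima of the unperturbed problem, up to closure. We allow any rule for treating the perturbed problems and any countable iteration of limits, and we call a solution concept *recoverable* if one such procedure works for all data. The spaces are finite dimensional and the data are compact.

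Two positive cases are classical. The Pareto minima of a compact set with respect to a closed cone depend lower semicontinuously on the set, and the weak minima depend upper semicontinuously (see [11, Chapter 4]). Both are therefore recoverable. Related approximation results for random data and for branch-and-bound methods are given in [12] and [3]. The directional concepts fall outside these two cases, because the cone of improving directions $\operatorname{cone}L\cap-K$, where $K$ is the ordering cone, may be nonconvex, and in the weak case it may be neither open nor closed.

Theorem 3.11 answers the question for every pointed convex cone $K$ and every closed $L$. Directional minima are recoverable if and only if the cone of improving directions is convex and *layered*. The latter is a recursive condition which allows a limit of boundary points of the cone to be missing from it only inside a facet. If the recursion has depth $r$, then $r$ limits are necessary and $r+1\le\dim X$ are sufficient, besides the limit in the perturbation. In all other cases no countable iteration of limits is enough. Theorem 3.14 gives the answer for convex sets and closed $K$. It shows that two directions in $\mathbb R^3$ already prevent recovery.

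For set-valued problems with at least two variables and a closed solid ordering cone, it follows that weak directional minima are not recoverable unless $L$ is the whole sphere. On the other hand, the criticality condition of [1], written in Fritz John form, defines a recoverable set for every $L$. This gives a precise sense to the idea in [1] that criticality behaves better than minimality under perturbations.

Measuring a problem by the number of limits it requires goes back to Baire, and in numerical analysis it is the idea behind the solvability complexity index [5]. Our negative results are reductions to a theorem of Hurewicz [7], a standard method in descriptive set theory [8].

The paper is organized as follows. Section 2 defines recoverability and states the results we quote. Section 3 contains the two classification theorems for minima of sets. Section 4 deals with efficiency and criticality for set-valued problems. The last section indicates what remains open.

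## 2 Notation and preliminaries

Throughout, $X$ and $Y$ are nonzero finite dimensional Euclidean spaces, $S_X$ is the unit sphere and $B(x,\varepsilon)$ is an open ball. We write $\operatorname{int}$, $\operatorname{cl}$, $\operatorname{bd}$, $\operatorname{conv}$ and $\operatorname{cone}$ with their usual meaning. Cones contain $0$ and need not be closed. A convex cone $K$ is pointed if $K\cap-K=\{0\}$, and $K^+$ is the set of linear functionals that are nonnegative on $K$. We often use that $\operatorname{int}\operatorname{cl}K=\operatorname{int}K$ for convex $K$.

By $\mathcal K(X)$ we denote the space of nonempty compact subsets of $X$ with the Hausdorff metric, and similarly for other metric spaces. Convergence in $\mathcal K(X)$ is Painlevé-Kuratowski convergence together with uniform boundedness.

In a metric space, $\Sigma^0_1$ is the family of open sets, $\Pi^0_k$ consists of the complements of $\Sigma^0_k$ sets, and $\Sigma^0_{k+1}$ consists of the countable unions of $\Pi^0_k$ sets. Thus $\Sigma^0_2=F_\sigma$ and $\Pi^0_2=G_\delta$. A map is $\Sigma^0_k$-measurable if the preimages of open sets are in $\Sigma^0_k$.

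Let $T$ be a separable metric space, whose elements are the data of a problem, and let $\Phi:T\to\mathcal K(X)$. For $U\subset X$ put
$$\Phi^-(U):=\{t\in T\mid \Phi(t)\cap U\ne\emptyset\}.$$

**Definition 2.1** *The map $\Phi$ is of class $0$ if it is continuous. For a countable ordinal $\xi\geq1$, it is of class $\xi$ if it is the pointwise limit of a sequence of maps of classes smaller than $\xi$. It is recoverable if it is of some class.*

The classes increase with $\xi$. For finite $k$, being of class $k$ means that there are continuous maps $\Gamma_{i_1,\dots,i_k}$ such that
$$\Phi(t)=\lim_{i_1}\cdots\lim_{i_k}\lim_n\Gamma_{i_1,\dots,i_k}(t_n)\quad\text{whenever }t_n\to t.$$
The indices $i_1,\dots,i_k$ play the role of tolerances and enlargements.

We use the Lebesgue-Hausdorff-Banach theorem in the following form.

**Theorem 2.2** *The map $\Phi$ is recoverable if and only if it is Borel. For finite $k$, it is of class $k$ if and only if it is $\Sigma^0_{k+1}$-measurable.*

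This is [8, Theorem 24.3], combined with the fact that a $\Sigma^0_2$-measurable map into a complete separable metric space which is arcwise connected and locally arcwise connected is a pointwise limit of continuous maps [4]. The space $\mathcal K(X)$ has these properties, since sets $A,B$ at distance $\delta$ are joined by the geodesic $s\mapsto\{(1-s)a+sb\mid a\in A,\ b\in B,\ \|a-b\|\le\delta\}$.

**Lemma 2.3** *(i) $\Phi$ is recoverable if and only if $\Phi^-(U)$ is Borel for every open $U$.*

*(ii) If $\Phi$ is of finite class $k$, then $\Phi^-(U)\in\Sigma^0_{k+1}$ for every open $U$.*

*(iii) Let $k\ge1$. If $\Phi^-(U)\in\Sigma^0_k\cup\Pi^0_k$ for every open $U$, or for every closed $U$, then $\Phi$ is of class $k$.*

**Proof.** The topology of $\mathcal K(X)$ has a countable subbase made of sets $\{A\mid A\cap U\neq\emptyset\}$ with $U$ open and $\{A\mid A\cap W=\emptyset\}$ with $W$ closed. Every open set is a countable union of closed sets, and a compact set misses $W$ if and only if it misses the open $1/j$-neighborhood of $W$ for some $j$. Now apply Theorem 2.2. □

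**Remark 2.4** If $\Phi$ is not recoverable, then discontinuous rules and known error bounds do not help. Given $\varepsilon_n\downarrow0$, let $t_n$ be the first term of a fixed dense sequence in $T$ that lies within $\varepsilon_n$ of $t$. For an arbitrary rule $\Gamma$ with closed values, $\Gamma(t_1,\dots,t_n)$ is constant on the members of a countable Borel partition of $T$, so it is a measurable set-valued map of $t$. Measurability is preserved by Liminf, Limsup, countable intersections and closures of countable unions [10, Proposition 14.11 and Theorem 14.20]. Hence no countable combination of these operations yields $\Phi(t)$ for all $t$.

The theorem of Hurewicz ([7]; see [8, Section 27.B]) says that if $E$ is a countable dense subset of a nonempty compact metric space $\Delta$ without isolated points, then $\{M\in\mathcal K(\Delta)\mid M\subset E\}$ is not Borel. It has the following immediate consequence.

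**Lemma 2.5** *Let $\Delta$ and $E$ be as above. Suppose that there are a Borel map $M\mapsto t_M$ from $\mathcal K(\Delta)$ to $T$ and an open set $U$ such that $\Phi(t_M)$ meets $U$ if and only if $M\not\subset E$. Then $\Phi$ is not recoverable.*

We denote by $\Delta_0\subset[0,1]$ the middle-third Cantor set, and by $E_0$ the countable dense set of its points that are isolated from the left.

## 3 Recovery of minima for sets

Let $K\subset X$ be a pointed convex cone and let $L\subset S_X$ be nonempty and closed.

**Definition 3.1** ([1], [2]) *For $A\subset X$, the sets of directional and, if $\operatorname{int}K\neq\emptyset$, of weak directional Pareto minima are*
$$\begin{aligned}\operatorname{DirMin}(A,L,K)&:=\{x\in A\mid (A-x)\cap\operatorname{cone}L\cap-K=\{0\}\},\\ \operatorname{WDirMin}(A,L,K)&:=\{x\in A\mid (A-x)\cap\operatorname{cone}L\cap-\operatorname{int}K=\emptyset\}.\end{aligned}$$

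For a cone $C$, we say that $a$ dominates $x$ if $x-a\in C\setminus\{0\}$. Let $\operatorname{Min}(A,C)$ be the set of points of $A$ that are not dominated by points of $A$, and put
$$\Phi_C(A):=\operatorname{cl}\operatorname{Min}(A,C),\qquad A\in\mathcal K(X).$$
Directional minima correspond to $C=K\cap-\operatorname{cone}L$. Weak ones are obtained by replacing $K$ with $\operatorname{int}K\cup\{0\}$. An open set meets $\Phi_C(A)$ if and only if it meets $\operatorname{Min}(A,C)$.

The next lemma shows in particular that these sets are nonempty. Existence of minima without closedness of the cone goes back to [6]; we prove the form we need.

**Lemma 3.2** *If $C$ is a pointed convex cone and $A\in\mathcal K(X)$, then $A\subset\operatorname{Min}(A,C)+C$.*

**Proof.** We use induction on the dimension, the case of dimension $0$ being trivial. Fix $x\in A$.

Suppose that there is $y\in A\cap(x-\operatorname{int}C)$. The compact set $A':=A\cap(y-\operatorname{cl}C)$ lies in $x-C$. Take $\nu\in C^+\setminus\{0\}$. The set $A''$ of minimizers of $\nu$ on $A'$ lies in a translate of $\ker\nu$, so it has a minimal point $a$ by induction. A point of $A$ dominating $a$ would belong to $A'$, and then to $A''$. Hence $a\in\operatorname{Min}(A,C)$.

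Otherwise, the cone $N_y:=\{\nu\in C^+\mid\nu(x-y)=0\}$ is nonzero for each $y\in A\cap(x-C)$. Choose $y$ for which its dimension is least. If $y'\in A\cap(y-C)$, then $N_{y'}=\{\nu\in N_y\mid\nu(y-y')=0\}$, so the choice of $y$ forces all of $N_y$ to vanish at $y-y'$. Thus $A\cap(y-C)\subset y+\ker\nu$ for a fixed nonzero $\nu\in N_y$. By induction, $A\cap(y+\ker\nu)$ has a minimal point $a\in y-C$. This point is minimal in $A$, and $x\in a+C$. □

The first obstruction to recovery is the lack of convexity.

**Proposition 3.3** *If $C=K\cap-\operatorname{cone}L$ is not convex, then $\Phi_C$ is not recoverable.*

**Proof.** Some segment with endpoints in $C$ is not contained in $C$. It lies in $K$, so its intersection with $C$ is closed. Hence there are distinct $a,b\in C$ such that the open segment between them misses $C$. They are linearly independent because $K$ is pointed. Identify their span with $\mathbb R^2$, so that $a=(1,0)$ and $b=(0,1)$. Then $C$ contains no vector with both coordinates positive, and no nonzero vector with both coordinates nonpositive.

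For $M\in\mathcal K(\Delta_0)$ put $M':=M\cup\{-1\}$. For $q\in E_0$ let $q^-$ be the largest element of $M'$ smaller than $q$. Define
$$A_M:=\{(s,s)\mid s\in M'\}\cup\{(q^-,q)\mid q\in M\cap E_0\}.$$
This set is compact, because the open intervals from $q^-$ to $q$, for $q\in M\cap E_0$, are pairwise disjoint. Each $q^-$ is a continuous function of $M$ and $E_0$ is countable, so $M\mapsto A_M$ is Borel.

For $q\in M\cap E_0$, the point $(q,q)$ is dominated by $(q^-,q)$, which is dominated by $(q^-,q^-)$. If $s\in M\setminus E_0$ and $z\in A_M$, then the coordinates of $(s,s)-z$ are both positive or both nonpositive, so $(s,s)$ is minimal. Lemma 2.5 applies with $U=X\setminus\{(-1,-1)\}$. □

The second obstruction lies in the boundary of the cone. Let $C$ be a pointed convex cone and put
$$C_{\rm b}:=\operatorname{cl}(C\setminus\operatorname{int}C)\subset\operatorname{bd}C.$$
Call $w\in\operatorname{bd}C$ *flat* if there is a unit functional $\nu$ with $\nu(w)=0$ such that $\operatorname{cl}C$ coincides with $\{\nu\ge0\}$ near $w$. Then $\nu$ is the only unit element of $C^+$ that vanishes at $w$. We call $\nu$ a *facet functional* and $V_\nu:=\ker\nu$ a *facet hyperplane*. Let $O_\nu$ be the set of flat points with functional $\nu$. These sets are pairwise disjoint and relatively open in $\operatorname{bd}C$, so there are at most countably many of them. A cone with empty interior has no flat points.

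**Definition 3.4** *A pointed convex cone $C\subset X$ has depth at most $0$ if it is closed. It has depth at most $r$, where $r\geq1$, if*

*(a) every point of $C_{\rm b}\setminus C$ is flat;*

*(b) for every facet hyperplane $V$, the cone $C\cap V$ has depth at most $r-1$ in the space $V$.*

*The cone is layered if it has depth at most $r$ for some $r$, and the least such $r$ is its depth.*

Cones on a line are closed, so the depth of a layered cone is at most $\dim X-1$.

**Example 3.5** If $C\setminus\operatorname{int}C$ is closed, then so is its intersection $C\cap V$ with each facet hyperplane, and the depth is at most $1$. This covers the cones $\operatorname{int}K\cup\{0\}$ and all pointed convex cones in $X=\mathbb R^2$. The lexicographic cone of $\mathbb R^n$ has depth $n-1$. The cone $\{x\in\mathbb R^3\mid x_1\ge0,\ x_2>0,\ x_3>0\}\cup\{0\}$ is not layered, because (a) fails at $(0,1,0)$.

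**Proposition 3.6** *Let $C$ be a pointed convex cone which is not layered. Then $\Phi_C$ is not recoverable, and there is $B\in\mathcal K(X)$ such that $B+C$ is not a $G_\delta$ set.*

**Proof.** For subsets $A,B$ of a subspace $V$ one has $\operatorname{Min}(A,C)=\operatorname{Min}(A,C\cap V)$ and $(B+C)\cap V=B+(C\cap V)$. By induction on the dimension, we may therefore assume that (a) fails at some point $w$. Note that $w\ne0$. Consider the open symmetric set
$$W:=\{e\in X\mid w+e\notin\operatorname{cl}C,\ w-e\notin\operatorname{cl}C\}.$$
It is disjoint from $C$, since $w+C\subset\operatorname{cl}C$. Moreover, $0\in\operatorname{cl}W$. Indeed, take a unit $\nu\in C^+$ with $\nu(w)=0$. If $W$ missed a neighborhood of $0$, then every small $e$ with $\nu(e)>0$ would satisfy $w+e\in\operatorname{cl}C$, and $w$ would be flat.

Put $\rho_0:=\|w\|/10$. For $k=1,2,\dots$ choose successively:

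- $e_k\in W$ with $\|e_k\|<\rho_{k-1}/2$ and $\nu_j(e_k)\ne0$ for all $j<k$;
- $\rho_k\in(0,\|e_k\|)$ with $B(e_k,2\rho_k)\subset W$;
- $v_k\in C\setminus\operatorname{int}C$ with $\|v_k-w\|<\rho_k$;
- $\nu_k\in C^+\setminus\{0\}$ with $\nu_k(v_k)=0$.

Then $\sum_{i>k}\|e_i\|<\rho_k$ for all $k\geq0$. Let $\Delta$ be the set of sums $\sum_i\epsilon_ie_i$ with digits $\epsilon_i\in\{0,1\}$. If the digits of $p$ and $p'$ first differ at place $i$, then
$$p-p'+z\in W\quad\text{whenever }\|z\|\le\rho_i.\tag{3.1}$$
In particular $p\neq p'$, so $\Delta$ is a Cantor set, and no point of $\Delta$ dominates another.

For $k\geq1$ and $s\in\{0,1\}^k$, let $\Delta_s$ be the set of points whose digits begin with $s$. Since $\nu_k(e_i)\ne0$ for $i>k$, the functional $\nu_k$ has a unique maximizer $p_s$ on $\Delta_s$. The set $E$ of all these points is countable and dense in $\Delta$. As $v_k\to w$, the set
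$$B:=(\Delta-w)\cup\{p_s-v_k\mid k\ge1,\ s\in\{0,1\}^k\}$$
is compact. We claim that
$$\Delta\cap(B+C)=E.\tag{3.2}$$

Clearly $p_s\in B+C$. Conversely, let $p\in\Delta$. For $p'\in\Delta$ we have $w+p-p'\notin C$, by (3.1) if $p\ne p'$ and by the choice of $w$ if $p=p'$. Now let $s\in\{0,1\}^k$ and $p\ne p_s$. If $p\in\Delta_s$, then $\nu_k(p-p_s+v_k)<0$. If $p\notin\Delta_s$, then (3.1) gives $p-p_s+(v_k-w)\in W$. In both cases $p-p_s+v_k\notin C$. This proves (3.2).

By Baire's theorem $E$ is not a $G_\delta$ set, so neither is $B+C$. The ball $U:=B(0,\|w\|/2)$ contains $\Delta$ and misses $B$. Hence $\operatorname{Min}(M\cup B,C)\cap U=M\setminus E$ for all $M\in\mathcal K(\Delta)$, and Lemma 2.5 applies. □

We now show that there are no other obstructions. The key fact is that a linear functional has only countably many local minimum values on a compact set, so that a facet acts only on countably many slices.

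For $r\ge1$, call a set $R\subset\mathcal K(X)\times X$ *$r$-simple* if
$$R=\{(B,x)\mid(\gamma(B),x)\in R'\}$$
for some separable metric space $T'$, some $\Sigma^0_r$-measurable map $\gamma:\mathcal K(X)\to T'$ and some $F_\sigma$ set $R'\subset T'\times X$. Every $F_\sigma$ set is $r$-simple. Countable unions and finite intersections of $r$-simple sets are $r$-simple, as one sees by taking the product of the maps $\gamma$.

**Lemma 3.7** *If $C$ has depth at most $r$, where $r\ge1$, then $R_C:=\{(B,x)\mid x\notin B+C\}$ is $r$-simple.*

**Proof.** Define $R_Z$ in the same way for any $Z\subset X$. This set is closed if $Z$ is open, and open if $Z$ is closed.

Let $r=1$. A point $w\in C_{\rm b}\setminus C$ would be flat. Near $w$ the boundary of $C$ would lie in a facet hyperplane $V$, whence $w\in\operatorname{cl}(C\cap V)=C\cap V$, a contradiction. Thus $C=\operatorname{int}C\cup C_{\rm b}$, and $R_C=R_{\operatorname{int}C}\cap R_{C_{\rm b}}$ is $F_\sigma$.

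Let $r\ge2$, and assume the result for $r-1$. Fix a facet functional $\nu$, and let $\pi$ be the orthogonal projection onto $V_\nu$. Let $\beta=(W,W')$ range over the pairs formed by a closed ball $W$ and an open ball $W'\supset W$, both with rational centers and radii. Let $T_\beta$ be the set of those $B\in\mathcal K(X)$ for which $\nu$ attains its infimum over $B\cap W'$ at a point of $B\cap W$, and denote this infimum by $c_\beta(B)$.

The set $T_\beta$ is closed and $c_\beta$ is continuous on it. Indeed, let $B_n\to B$ with $B_n\in T_\beta$. Every cluster point of the corresponding minimizers lies in $B\cap W$. It minimizes $\nu$ on $B\cap W'$, because each point of this set is a limit of points of $B_n\cap W'$.

It follows that the map
$$\sigma_\beta(B):=\pi\big(B\cap\{\nu=c_\beta(B)\}\big)\in\mathcal K(V_\nu)$$
is upper semicontinuous on $T_\beta$. By Lemma 2.3 (iii) it is $\Sigma^0_2$-measurable, and it remains so when extended by a constant outside $T_\beta$. If $\gamma$ is $\Sigma^0_{r-1}$-measurable, then $\gamma\circ\sigma_\beta$ is $\Sigma^0_r$-measurable. By the induction hypothesis, the set
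$$R^\nu:=\bigcup_\beta\{(B,x)\mid B\in T_\beta,\ \nu(x)=c_\beta(B),\ \pi x\notin\sigma_\beta(B)+(C\cap V_\nu)\}$$
is $r$-simple. It consists of the pairs for which $\nu(x)$ is a local minimum value of $\nu$ on $B$ and $x\notin B+(C\cap V_\nu)$.

For a finite, possibly empty, set $I$ of facet functionals, the set $Z_I:=C_{\rm b}\setminus\bigcup_{\nu\in I}O_\nu$ is closed. It is enough to prove that
$$R_C=R_{\operatorname{int}C}\cap\bigcup_I\Big(R_{Z_I}\cap\bigcap_{\nu\in I}R^\nu\Big).$$
The inclusion $\supset$ holds because, for each $I$, the cone $C$ is covered by $\operatorname{int}C$, $Z_I$ and the sets $C\cap V_\nu$ with $\nu\in I$.

Conversely, let $x\notin B+C$. By (a), the compact set $(x-B)\cap C_{\rm b}$ is covered by the disjoint relatively open sets $O_\nu$. So it meets only finitely many of them, say those with $\nu\in I$, and $(B,x)\in R_{Z_I}$. For $\nu\in I$ take $b\in B$ with $x-b\in O_\nu$. If $b'\in B$ were close to $b$ with $\nu(b')<\nu(b)$, then $x-b'\in\operatorname{int}C$, which is impossible. Thus $\nu(x)=\nu(b)$ is a local minimum value of $\nu$ on $B$, and $(B,x)\in R^\nu$. □

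**Proposition 3.8** *If $C$ is layered of depth $r$, then $\Phi_C^-(U)\in\Sigma^0_{r+1}$ for every open $U$. In particular, $\Phi_C$ is of class $r+1$.*

**Proof.** The case $C=\{0\}$ is trivial. Otherwise take $v\in C\setminus\{0\}$ and put
$$\Psi(a):=a+\min\{1,d(a,X\setminus U)\}\,v.$$
We claim that
$$A\in\Phi_C^-(U)\iff A\not\subset\Psi(A)+C.\tag{3.3}$$
Let $x\in\operatorname{Min}(A,C)\cap U$. If $x\in\Psi(a)+C$ with $a\in A$, then $a=x$ by minimality, and so $-v\in C$, which is false. Conversely, if $\operatorname{Min}(A,C)$ misses $U$, then it is contained in $\Psi(A)$, and Lemma 3.2 gives $A\subset\Psi(A)+C$.

If $r=0$, the right-hand side of (3.3) is an open condition on $A$. If $r\ge1$, take $\gamma$ and $R'$ representing $R_C$ as in Lemma 3.7. By compactness, the set
$$\{(A,t')\mid(t',x)\in R'\text{ for some }x\in A\}$$
is $F_\sigma$. By (3.3), $\Phi_C^-(U)$ is its preimage under the $\Sigma^0_r$-measurable map $A\mapsto(A,\gamma(\Psi(A)))$, so it belongs to $\Sigma^0_{r+1}$. The last assertion follows from Lemma 2.3 (iii). □

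To bound the class from below, we encode Borel sets by lexicographic maxima. This is a topological form of the familiar coding of Turing jumps by real numbers. We identify $\beta\in\Delta_0$ with its sequence of digits $\beta_j\in\{0,1\}$, where $\beta=\sum_j2\beta_j3^{-j}$.

**Lemma 3.9** *Let $k\ge1$ and let $(E_j)$ be a sequence of $\Pi^0_k$ subsets of $\Delta_0$. There is a closed set $R\subset\Delta_0\times\Delta_0^k$ with nonempty sections $R_t$ such that the lexicographically greatest element $(\beta^1,\dots,\beta^k)$ of $R_t$ satisfies $\beta^k_j=1$ if and only if $t\in E_j$.*

**Proof.** For $k=1$ take $R=\{(t,\beta)\mid t\in E_j\text{ whenever }\beta_j=1\}$.

For sets $E_j\in\Pi^0_{k+1}$, write $\Delta_0\setminus E_j=\bigcup_iE_{ji}$ with $E_{ji}\in\Pi^0_k$. Let $R$ correspond to an enumeration of the sets $E_{ji}$. Add a coordinate $\beta^{k+1}$, subject to the closed conditions $\beta^{k+1}_j\beta^k_{ji}=0$ for all $i,j$. The value $\beta^{k+1}=0$ is always allowed, so the first $k$ coordinates of the greatest element do not change. Its last coordinate has $\beta^{k+1}_j=1$ exactly when $t\notin\bigcup_iE_{ji}$. □

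**Proposition 3.10** *If $C$ is layered of depth $r\ge1$, then $\Phi_C$ is not of class $r-1$.*

**Proof.** Put $k:=r-1$. There are subspaces $X=V_0\supset V_1\supset\dots\supset V_k$ such that $C_i:=C\cap V_i$ has depth $r-i$ in $V_i$, and $V_i$ is the kernel of a facet functional $\nu_i$ of $C_{i-1}$. None of the cones $C_i$ is closed.

Let $1\le i\le k$. By (a), a point of $\operatorname{cl}C_i\setminus C_i$ is flat for $C_{i-1}$, and its functional must be $\nu_i$. Since $C_i$ is convex, arbitrarily close to this point there are points of $V_i\setminus\operatorname{cl}C_i$. Choose such a point $w_i$ which is still flat. For all small $z\in V_{i-1}$,
$$w_i+z\in C\iff\nu_i(z)>0.\tag{3.4}$$
Multiplying $w_i$ by a large positive number makes (3.4) valid on any prescribed bounded subset of $V_{i-1}$.

Choose also $e_i\in V_{i-1}$ with $\nu_i(e_i)=1$, a point $w\in\operatorname{cl}C_k\setminus C_k$, and a point $v$ in the relative interior of $C_k$. For $s\ge0$, we have $w+sv\in C$ if and only if $s>0$.

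Let $\Omega:=[-1,1]^k\times[0,1]$. For $g\in\Omega$ put $p(g):=\sum_{i\le k}g_ie_i$, and let $U$ be an open ball containing $p(\Omega)$. For $G\in\mathcal K(\Omega)$ define
$$\begin{aligned}A^k(G)&:=p(G)\cup\{p(g)-w-g_rv\mid g\in G\},\\ A^{i-1}(G)&:=A^i(G)\cup(A^i(G)-w_i),\qquad i=k,\dots,1.\end{aligned}$$
Here $w$ is scaled so that $p(g)-w-g_rv\notin U$ for all $g\in\Omega$. Then $w_k,\dots,w_1$ are scaled in turn so that $A^i(\Omega)-w_i$ misses $U$ and (3.4) holds for $\|z\|\le\operatorname{diam}A^i(\Omega)$. The map $A^0$ is continuous.

Let $G_i$ be the set of elements of $G$ whose first $i$ coordinates are lexicographically least, with $G_0=G$. The set $A^i(G_{i-1})$ lies in a translate of $V_{i-1}$, and $\nu_i$ measures on it the differences of the coordinate $g_i$. By (3.4), a point of $A^i(G_{i-1})\cap U$ is not dominated from $A^i(G_{i-1})-w_i$ exactly when it belongs to $A^i(G_i)$. Within $A^i(G_{i-1})$, such a point can be dominated only from $A^i(G_i)$. Therefore
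$$\operatorname{Min}(A^{i-1}(G_{i-1}),C)\cap U=\operatorname{Min}(A^i(G_i),C)\cap U.$$
Since $p(G_k)$ is a singleton, we conclude that
$$\Phi_C(A^0(G))\cap U\ne\emptyset\iff g_r=0\text{ for all }g\in G_k.\tag{3.5}$$

Take $E\subset\Delta_0$ in $\Sigma^0_r\setminus\Pi^0_r$ (see [8, Theorem 22.4]). If $r=1$, put $G(t):=\{d(t,\Delta_0\setminus E)\}$. If $r\ge2$, write $E=\bigcup_jE_j$ with $E_j\in\Pi^0_k$, take $R$ from Lemma 3.9, and put
$$G(t):=\big\{\big(\min\{1,d((t,\beta),R)\},-\beta^1,\dots,-\beta^{k-1},\beta^k\big)\ \big|\ \beta\in\Delta_0^k\big\}.$$
In both cases $G(t)$ depends continuously on $t\in\Delta_0$, and the right-hand side of (3.5) holds exactly when $t\notin E$. If $\Phi_C$ were of class $r-1$, Lemma 2.3 (ii) would give $\Delta_0\setminus E\in\Sigma^0_r$, a contradiction. □

We can now state the main result.

**Theorem 3.11** *Let $X$ be finite dimensional, let $K\subset X$ be a pointed convex cone, let $L\subset S_X$ be nonempty and closed, and put $C:=K\cap-\operatorname{cone}L$. The following assertions are equivalent:*

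*(i) the map $A\mapsto\operatorname{cl}\operatorname{DirMin}(A,L,K)$ is recoverable on $\mathcal K(X)$;*

*(ii) this map is of class $\dim X$;*

*(iii) $C$ is convex and layered;*

*(iv) $C$ is convex and $B+C$ is a $G_\delta$ set for every $B\in\mathcal K(X)$.*

*If they hold and $C$ has depth $r$, then the least class of the map is $r$ or $r+1$.*

**Proof.** Propositions 3.3 and 3.6 give (i)$\Rightarrow$(iii). Proposition 3.8 and the bound $r\le\dim X-1$ give (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial. The implication (iv)$\Rightarrow$(iii) is contained in Proposition 3.6. Its converse follows from Lemma 3.7, since the sections of a simple set at a fixed $B$ are $F_\sigma$. The last assertion follows from Propositions 3.8 and 3.10. □

**Remark 3.12** Both values of the class occur. The cone $\mathbb R^2_+$ has depth $0$, and the sets $\{(0,0),(-1,1/n)\}$ show that $\Phi_C$ is not continuous. For the lexicographic cone of $\mathbb R^n$ the map $\Phi_C$ is single-valued, so it is $\Sigma^0_n$-measurable by Proposition 3.8. Its least class is therefore its depth $n-1$.

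For closed ordering cones the criterion simplifies, thanks to the following observation.

$(*)$ *Let $C$ be a pointed convex cone. Suppose that at each $w\in\operatorname{cl}C\setminus C$ there vanishes a functional which is positive on $C\setminus\{0\}$. Then $C$ is layered if and only if $C\setminus\operatorname{int}C$ is closed.*

Indeed, if such a point $w$ is flat, then that functional vanishes on $\operatorname{bd}C$ near $w$, so $w\notin C_{\rm b}$. Thus (a) forces $C_{\rm b}\subset C$. The converse is in Example 3.5.

**Corollary 3.13** *Suppose in addition that $K$ is closed.*

*(i) The map $A\mapsto\operatorname{cl}\operatorname{DirMin}(A,L,K)$ is of class $1$ if $\operatorname{cone}L\cap-K$ is convex, and is not recoverable otherwise.*

*(ii) Let $\operatorname{int}K\neq\emptyset$ and $\dim X\ge3$. The map $A\mapsto\operatorname{cl}\operatorname{WDirMin}(A,L,K)$ is recoverable if and only if either $-\operatorname{int}K\subset\operatorname{cone}L$, or the cone $(\operatorname{cone}L\cap-\operatorname{int}K)\cup\{0\}$ is closed and convex.*

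**Proof.** Only the necessity in (ii) needs an argument. The cone $C:=(\operatorname{int}K\cap-\operatorname{cone}L)\cup\{0\}$ must be convex and layered. Since $\operatorname{cl}C\setminus C\subset\operatorname{bd}K$, observation $(*)$ shows that $C\setminus\operatorname{int}C$ is closed. If $\operatorname{int}C=\emptyset$, we are done.

Otherwise $\operatorname{bd}C\setminus\{0\}$ is connected, because $\operatorname{cl}C$ has a compact convex base of dimension at least $2$. Its intersection with $C$ is relatively closed. This intersection equals $\operatorname{bd}C\cap\operatorname{int}K$, so it is also relatively open. If it is all of $\operatorname{bd}C\setminus\{0\}$, then $C$ is closed. If it is empty, then $\operatorname{int}K\subset C$. □

One might expect the obstruction of Proposition 3.3 to disappear for convex sets. The next theorem shows exactly when it does.

**Theorem 3.14** *Let $X$ be finite dimensional, let $K$ be a closed pointed convex cone, let $L\subset S_X$ be nonempty and closed, and put $H:=\operatorname{cone}L\cap-K$. The map $A\mapsto\operatorname{cl}\operatorname{DirMin}(A,L,K)$ is recoverable on the space of nonempty compact convex sets if and only if*
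$$\operatorname{bd}(\operatorname{conv}H)\subset H,\tag{3.6}$$
*the boundary being taken in $X$. In this case it is of class $2$.*

**Proof.** The cone $\widehat H:=\operatorname{conv}H$ is closed and pointed, since $K$ has a compact base or is $\{0\}$.

Assume (3.6). Let $x$ be a directional minimum of a compact convex set $A$, and suppose that $A-x$ contains a nonzero $y\in\widehat H$. Since $A-x$ meets $\operatorname{bd}\widehat H$ only at $0$, we have $y\in\operatorname{int}\widehat H$. For the same reason, every segment in $A-x$ joining a point of $\operatorname{int}\widehat H$ to a point outside $\widehat H$ passes through $0$. Hence either $A-x\subset\widehat H$ or $A-x\subset\mathbb Ry$. In the second case $(A-A)\cap H=\{0\}$, because $\pm y\notin H$.

Consequently, an open set $U$ contains a directional minimum of $A$ if and only if one of the following holds:

1. $\operatorname{Min}(A,-\widehat H)$ meets $U$;
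2. there is $x\in A\cap U$ with $A\subset x+\widehat H$ and $(A-x)\cap H=\{0\}$;
3. $A$ meets $U$ and $(A-A)\cap H=\{0\}$.

The first condition is open by Proposition 3.8. A point $x\in A$ with $A\subset x+\widehat H$ is unique, exists for a closed family of sets $A$, and depends continuously on $A$ in that family. Since $H\setminus\{0\}$ is a countable union of compact sets, the second and third conditions define $G_\delta$ sets. By Lemma 2.3 (iii), the map is of class $2$.

Assume now that there is $z\in\operatorname{bd}\widehat H\setminus H$. Take a functional $\theta\ne0$ with $\theta\le0$ on $H$ and $\theta(z)=0$. Then $z\in\operatorname{conv}(H\cap\ker\theta)$, so there are $a,b\in H\cap\ker\theta$ with $a+b\notin H$. By pointedness, $a$ and $b$ are linearly independent and $-(a+b)\notin H$. Take $c$ with $\theta(c)=1$. We may work in the span of $a,b,c$ and replace $H$ by its trace there. Choose coordinates $(x,y,u)$ such that
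$$a=(-1,1,0),\qquad b=(-1,-1,0),\qquad c=(0,0,1).$$
Then $u\le0$ on $H$ and $(\pm1,0,0)\notin H$. So there is $\kappa\in(0,1)$ with $\kappa|x|\le|y|-u$ on $H$.

For $|s|<\kappa$ put
$$m(s):=\max\{\omega-s\sigma\mid(\sigma,1,\omega)\in H\}.$$
The maximum is attained because $\omega\le1-\kappa|\sigma|$. The function $m$ is convex, and $m(s)\ge s$ because $a\in H$. For every nonzero $(\sigma,h,\omega)\in H$ with $h\ge0$,
$$\omega\le s\sigma+m(s)h,\quad\text{with strict inequality if }h=0.\tag{3.7}$$

Let $\Delta:=[\kappa/3,\kappa/2]$. A convex function of one variable has a second-order expansion almost everywhere. Choose a countable dense set $E=\{q_1,q_2,\dots\}\subset\Delta$ of such points for $m$. For $s\in\Delta$ and $y\in[0,1]$ define
$$\rho_s(y):=\sum_{k\ge1}2^{-k}\Big(\min_{j\le k}(s-q_j)^2\Big)\max\{0,y-1/k\}.$$
This function is continuous in $(s,y)$, convex and nondecreasing in $y$, and it vanishes at $y=0$. Moreover,
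$$\rho_s(y)>0\ \text{ if }s\notin E,\ y>0;\qquad \rho_s(y)\le y(s-q_j)^2\ \text{ if }y\le1/j.\tag{3.8}$$

For $M\in\mathcal K(\Delta)$ and $(x,y)\in[0,1]^2$ put
$$\lambda_s(x,y):=sx-\frac{s^2}2+m(s)y+\rho_s(y),\qquad g_M(x,y):=\max\Big\{\frac{x^2}2,\ \max_{s\in M}\lambda_s(x,y)\Big\}.$$
The function $g_M$ is continuous, convex and nondecreasing in each variable, and $g_M(x,0)=x^2/2$. Fix $u_0>\max g_\Delta$. The compact convex set
$$A_M:=\{(x,y,u)\mid(x,y)\in[0,1]^2,\ g_M(x,y)\le u\le u_0\}$$
depends continuously on $M$. We determine its directional minima with $x>0$.

From a point with $y>0$ one can move in $A_M$ along $b$. From a point with $y=0$ and $u>x^2/2$ one can move along $a$. The same is true at $(x,0,x^2/2)$ if $x\notin M$, since then $g_M$ coincides with the first term of the maximum near $(x,0)$. Only the points $(s,0,s^2/2)$ with $s\in M$ remain.

Let $s\in M\setminus E$. If $(s+\sigma,h,s^2/2+\omega)\in A_M$, then $h\ge0$, and the inequality $g_M\ge\lambda_s$ gives
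$$\omega\ge s\sigma+m(s)h+\rho_s(h).$$
By (3.7) and (3.8), $(\sigma,h,\omega)\notin H\setminus\{0\}$. So $(s,0,s^2/2)$ is a directional minimum.

Let $q=q_j\in M$, and let $(\sigma,1,\omega)\in H$ attain $m(q)$. Then $m'(q)=-\sigma$, so there is $N_j$ such that
$$m(s)-m(q)+\sigma(s-q)\le N_j(s-q)^2\quad\text{for all }s\in\Delta.$$
For small $\tau>0$, put $u_\tau:=q^2/2+\tau\omega$. Using $\omega=m(q)+q\sigma$ and (3.8), we obtain, for all $s\in\Delta$,
$$\begin{aligned}\lambda_s(q+\tau\sigma,\tau)-u_\tau&=-\tfrac12(s-q)^2+\tau\big(m(s)-m(q)+\sigma(s-q)\big)+\rho_s(\tau)\\&\le\big(\tau(N_j+1)-\tfrac12\big)(s-q)^2\le0.\end{aligned}$$
Also $\frac12(q+\tau\sigma)^2-u_\tau=-\tau m(q)+\frac12\tau^2\sigma^2<0$. Hence $(q,0,q^2/2)+\tau(\sigma,1,\omega)\in A_M$, and $(q,0,q^2/2)$ is not a directional minimum.

Thus $A_M$ has a directional minimum with $x>0$ if and only if $M\not\subset E$. Lemma 2.5 ends the proof. □

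**Example 3.15** Let $X=\mathbb R^3$ and $K=\mathbb R^3_+$. For $L=\{(-1,0,0)\}$, directional minima are recoverable on all compact sets. For $L=S_X\cap-\operatorname{bd}K$, they are recoverable on compact convex sets, but not on all compact sets. For $L=\{(-1,0,0),(0,-1,0)\}$, they are not recoverable even on compact convex sets.

**Remark 3.16** The enlargements $L_\mu:=\{x\in S_X\mid d(x,L)\le\mu\}$ used in [1] always lead to a recoverable object. If $\operatorname{int}K\neq\emptyset$, then the map
$$\Phi(A):=\operatorname{cl}\bigcup_{\mu>0}\operatorname{WDirMin}(A,L_\mu,K)$$
is of class $2$. Indeed, $\operatorname{cone}L_\mu\setminus\{0\}\subset\operatorname{int}\operatorname{cone}L_{2\mu}$. So $x\in A$ belongs to the union if and only if $A-x$ misses the open set $\operatorname{int}(\operatorname{cone}L_{1/j})\cap-\operatorname{int}K$ for some $j$. Hence $\Phi^-(U)$ is $F_\sigma$ for open $U$. In the negative cases of Corollary 3.13 (ii), it follows that $\Phi(A)$ is strictly smaller than $\operatorname{cl}\operatorname{WDirMin}(A,L,K)$ for some $A$.

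## 4 Recovery of efficiency and criticality for vector optimization problems

Let $Q\subset Y$ be a closed pointed convex cone with nonempty interior, and let $L\subset S_X$ be nonempty and closed. We consider the minimization of $F:X\rightrightarrows Y$ on $A\subset X$. Let $\mathcal P$ be the set of pairs $(F,A)$ such that $\operatorname{Gr}F$ and $A$ are compact and
$$G(F,A):=\operatorname{Gr}F\cap(A\times Y)\ne\emptyset.$$
We regard $\mathcal P$ as a subspace of $\mathcal K(X\times Y)\times\mathcal K(X)$.

**Definition 4.1** ([1], [2]) *A point $(x,y)\in G(F,A)$ belongs to $\operatorname{WDirMin}(F,A,L,Q)$ if*
$$\big(F(A\cap(x+\operatorname{cone}L))-y\big)\cap-\operatorname{int}Q=\emptyset.$$

**Theorem 4.2** *The map $(F,A)\mapsto\operatorname{cl}\operatorname{WDirMin}(F,A,L,Q)$ is recoverable on $\mathcal P$ if and only if $L=S_X$ or $\dim X=\dim Y=1$.*

**Proof.** Put $P:=-\operatorname{cone}L$ and $C:=(P\times\operatorname{int}Q)\cup\{0\}$. The map in the statement is $\Phi_C\circ G$. The map $G$ is upper semicontinuous, hence Borel. It has a continuous right inverse, which takes a compact set as the graph of $F$ and its projection on $X$ as $A$. So the map in the statement is recoverable if and only if $\Phi_C$ is.

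The cone $C$ is the intersection of the pointed convex cone $(X\times\operatorname{int}Q)\cup\{0\}$ with the closed cone $P\times Y$. Also, $\operatorname{cl}C\setminus C\subset X\times\operatorname{bd}Q$. By Theorem 3.11 and $(*)$, $\Phi_C$ is recoverable if and only if $C$ is convex and
$$C\setminus\operatorname{int}C=(\operatorname{bd}P\times\operatorname{int}Q)\cup\{0\}$$
is closed. Both properties hold in the two stated cases. In any other case, $\operatorname{bd}P\times\operatorname{bd}Q$ contains a nonzero point, and the displayed set is not closed. □

We turn to criticality. Denote by $N(S,z)$ the basic (Mordukhovich) normal cone to a closed set $S$ at $z$, and by $D^*F$ the corresponding coderivative. Thus $x^*\in D^*F(x,y)(y^*)$ means $(x^*,-y^*)\in N(\operatorname{Gr}F,(x,y))$. The graph of $N(S,\cdot)$ is the closure of the graph of the proximal normal cone [10, Chapter 6].

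**Definition 4.3** *A point $(x,y)\in G(F,A)$ belongs to the Fritz John critical set $\operatorname{Crit}(F,A,L,Q)$ if there are $y^*\in Q^+$, $x^*\in D^*F(x,y)(y^*)$ and $a^*\in N(A,x)$, not all zero, such that*
$$0\in x^*+a^*+N(\operatorname{cone}L,0).$$

The critical set is compact. It contains every weak directional minimum $(x,y)$, by the exact extremal principle [9, Theorem 2.8] applied to $\operatorname{Gr}F$, $A\times Y$ and $(x+\operatorname{cone}L)\times(y-Q)$. In particular it is nonempty.

Suppose that $F$ is Lipschitz-like around $(x,y)$ and that $A$ and $x+\operatorname{cone}L$ are allied at $x$, as in [1, Theorem 4.7]. Then $y^*=0$ would force $x^*=0$ and $a^*=0$. At such points, Definition 4.3 is therefore exactly the conclusion of that theorem:
$$0\in D^*F(x,y)(y^*)+N(A,x)+N(\operatorname{cone}L,0)\quad\text{for some }y^*\in Q^+\setminus\{0\}.$$

**Theorem 4.4** *For every nonempty closed $L\subset S_X$, the map $(F,A)\mapsto\operatorname{Crit}(F,A,L,Q)$ is of class $2$ on $\mathcal P$.*

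**Proof.** For a nonempty compact set $S$, consider the compact set
$$\mathcal N(S):=\{(z,\xi)\mid z\in S,\ \xi\in N(S,z),\ \|\xi\|\le1\}.$$
The map $\mathcal N$ is lower semicontinuous (compare [10, Exercise 6.18]). Indeed, let $\xi$ be a proximal normal at $z$ with $\|\xi\|<1$. For small $\tau>0$, the point $z$ is the only nearest point of $S$ to $z+\tau\xi$. If $S_n\to S$ and $z_n$ is a nearest point of $S_n$ to $z+\tau\xi$, then $z_n\to z$, and the normals $(z+\tau\xi-z_n)/\tau$ converge to $\xi$. Such pairs $(z,\xi)$ are dense in $\mathcal N(S)$. By Lemma 2.3 (iii), $\mathcal N$ is $\Sigma^0_2$-measurable.

Let $W\subset X\times Y$ be closed. The critical set meets $W$ if and only if there are $(x,y,x^*,-y^*)\in\mathcal N(\operatorname{Gr}F)$ and $(x,a^*)\in\mathcal N(A)$ with
$$(x,y)\in W,\quad y^*\in Q^+,\quad\|(x^*,y^*)\|+\|a^*\|=1,\quad-x^*-a^*\in N(\operatorname{cone}L,0).$$
This is a closed condition on the pair of compact sets $(\mathcal N(\operatorname{Gr}F),\mathcal N(A))$. It therefore defines a $G_\delta$ subset of $\mathcal P$, and Lemma 2.3 (iii) gives the conclusion. □

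The next example shows that the class cannot be lowered in general, and that basic normals cannot be replaced by Fréchet normals.

**Example 4.5** Let $X=Y=\mathbb R$, $Q=\mathbb R_+$, $L=S_X$ and $A=[-2,2]$. Let $F=f$ be a Lipschitz function on $A$ with $f(0)=0$. For $|x|<2$, criticality means that $0$ belongs to the basic subdifferential of $f$ at $x$.

For $t\in\{0,1\}^{\mathbb N}$, let $f_t$ have slope $(1+t_1+\dots+t_j)^{-1}$ on $(2^{-j},2^{1-j})$ for $j\ge1$, and slope $1$ elsewhere. The function $f_t$ depends continuously on $t$. The only possible critical point with $|x|<2$ is $0$, and it is critical exactly when $\sum_jt_j=\infty$. By Baire's theorem, this condition does not define an $F_\sigma$ set. So the map in Theorem 4.4 is not of class $1$.

Next, enumerate $E_0=\{q_1,q_2,\dots\}$, and let $J_j$ be the component of $(-1,1)\setminus\Delta_0$ with right endpoint $q_j$. For $M\in\mathcal K(\Delta_0)$, let $f_M$ be the primitive of $d(\cdot,M)+\sum_j2^{-j}\mathbf 1_{J_j}$ that vanishes at $0$. It is nondecreasing and depends continuously on $M$. For $|x|<2$, zero is a Fréchet subgradient of $f_M$ at $x$ exactly when the left derivative at $x$ is zero. This happens if and only if $x\in M\setminus E_0$. By Lemma 2.5, the closure of the set of Fréchet critical points is not recoverable.

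## 5 Concluding remarks

Theorems 3.11, 3.14 and 4.2 decide when stability results of the kind proved in [1] can be completed to exact limit formulas valid for all data. The negative statements concern a single procedure that must work on the whole class of data. They do not exclude such formulas for smaller classes. When minimality cannot be recovered, Remark 3.16 and Theorem 4.4 show that the two substitutes considered in [1], enlargement and criticality, can be.

Three questions remain. Theorem 3.11 leaves two possible values for the least class, and we do not have a geometric criterion that separates them for every layered cone. We have classified only global minima, and local ones may obey a different criterion. Finally, the proofs use compactness and finite dimension, so the case of closed sets in infinite dimensional spaces is not covered.
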